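\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Thit}{T_{\mathrm{hit}}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Note on the diffusion of signed fluids:\\ a comparison theorem and a local cost bound for DI$+$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the comparison theorem of Hong and Burnside for diffusion iterations to fluids of arbitrary sign, and we improve on their strategy for the eigenvector algorithm DI$+$.
For every irreducible non-negative matrix with spectral radius $1$, a parameter-free strategy which diffuses the two signs in turn reaches the Perron vector with entrywise relative error $\varepsilon\le 1/2$ after $O(T\log R_0+h_i\log(1/\varepsilon))$ diffusions of node $i$.
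Here $h_i$ is the time needed by the associated Markov chain to hit large sets from $i$, $T=\max_i h_i$, and $R_0$ is the initial distortion.
For reversible chains, with costs weighted by the stationary distribution, each stage after the initial ones costs at most a constant times any diffusion sequence that meets an eight times smaller residual threshold from the same point.
On an explicit family of $N\times N$ stochastic matrices, and for $\varepsilon\le1/N$, the strategy gains a factor $\Omega(N)$ over the power iteration and over every strategy that diffuses only one sign.
\end{abstract}

\section{Introduction}\label{sec:intro}
This note is about the fluid diffusion (D-iteration) approach to the equation
$$
X=PX+B
$$
for a non-negative matrix $P$, and about its version DI$+$ \cite{dip} for $X=PX$.
Hong and Burnside proved that, for a non-negative fluid and a fixed sequence of nodes, diffusing a larger fraction at each step gives a larger history \cite[Theorem 5]{HB}.
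They deduced the convergence of DI$+$ when only negative fluids are diffused \cite[Theorem 6]{HB}, without a rate.

Hong, Mathieu and Burnside \cite{HMB} later covered positive fluids, a class of reducible matrices and distributed schemes; their rates are for spectral radius less than $1$.
For Markov chains the same iteration is known as the Red Light Green Light method.
Its exponential convergence is proved in \cite{ABL} under conditions on the chain and on the schedule, and in \cite{AGL} for reversible and nearly reversible chains.
Greedy rules for nonsingular systems are analysed in \cite{FS}.

We first remove the sign condition from the comparison theorem (Theorem \ref{th:comp}).
Our main result (Theorem \ref{th:main}) is a strategy for DI$+$ which works for every irreducible $P$ with spectral radius $1$, including periodic and non-reversible ones.
After an initial cost governed by the slowest node, each node pays only for its own hitting time of large sets.
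To our knowledge, no such bound was known for a diffusion strategy.
Theorems \ref{th:compet} and \ref{th:rounds} give two senses in which alternating the signs is optimal up to constants, and Theorem \ref{th:example} gives the factor $\Omega(N)$ example.
Our optimality claims are among diffusion methods only.
For almost linear time solvers based on sparsification, see \cite{CKP}.

\section{Notation}\label{sec:notation}
Throughout, $N\ge2$ and:
\begin{itemize}
\item $P=(p_{ij})\in(\R^+)^{N\times N}$, and $I_d$ is the identity;
\item $J_i$ is the diagonal matrix that keeps only the $i$-th entry of a vector;
\item $I=(i_1,i_2,\dots)$ is a sequence of nodes in $\{1,\dots,N\}$;
\item $\one=(1,\dots,1)^t$, $e=\one/N$, and $\one_A$ is the indicator vector of a set $A$;
\item inequalities between vectors, and the parts $X^{\pm}=\max(\pm X,0)$, are taken entrywise;
\item for $v>0$, $\sigma_v(X)=\sum_i v_iX_i$ and $|X|_v=\sum_i v_i|X_i|$; $P$ is $\sigma_v$-decreasing if $P^tv\le v$;
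\item $\osc x=\max_i x_i-\min_i x_i$.
\end{itemize}

\subsection{Diffusion operators and signed fluids}
Given $B\in\R^N$, $I$ and coefficients $\alpha_n\ge0$, the diffusion iteration of \cite{HB} starts from the history $H^\alpha_0=0$ and the fluid $F^\alpha_0=B$, and sets
\begin{align*}
H^\alpha_n&=H^\alpha_{n-1}+\alpha_nJ_{i_n}F^\alpha_{n-1},\\
F^\alpha_n&=\big(I_d+\alpha_n(P-I_d)J_{i_n}\big)F^\alpha_{n-1}.
\end{align*}
By induction,
\begin{equation}\label{eq:HF}
H^\alpha_n+F^\alpha_n=PH^\alpha_n+B.
\end{equation}

Given $\beta_n\ge0$, let $(\overline H^\beta_n,\overline F^\beta_n)$ be the iteration that uses the coefficient $\beta_n$ if its current fluid at $i_n$ is positive, and $0$ otherwise.
Define $(\underline H^\beta_n,\underline F^\beta_n)$ in the same way with negative fluids.
These two iterations enclose all the others.

\begin{theorem}\label{th:comp}
Let $B\in\R^N$ and $I$ be arbitrary, and assume that for all $n$
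\begin{equation}\label{eq:step}
0\le\alpha_n\le\beta_n,\qquad \beta_n(1-p_{i_ni_n})\le1.
\end{equation}
Then, for all $n$:
\begin{enumerate}
\item $\underline H^\beta_n\le H^\alpha_n\le\overline H^\beta_n$. This remains true if $\overline H^\beta$ is built from any $B'\ge B$ and $\underline H^\beta$ from any $B''\le B$.
\item $\underline H^\beta_n+\underline F^\beta_n\le H^\alpha_n+F^\alpha_n\le\overline H^\beta_n+\overline F^\beta_n$.
\item If $P$ is $\sigma_v$-decreasing, $\sigma_v(\overline F^\beta_n)\le\sigma_v(F^\alpha_n)\le\sigma_v(\underline F^\beta_n)$.
\item If $P$ is $\sigma_v$-decreasing and the $\alpha$-iteration diffuses only positive fluids, then $|\overline F^\beta_n|_v\le|F^\alpha_n|_v$. The same holds for negative fluids with $\underline F^\beta_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Changing $B$ into $-B$ exchanges the two one-signed iterations, so we only treat $\overline H^\beta$.
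Let $i=i_n$ and
\begin{align*}
\varphi(H,B)&=H_i+\beta_n(B+PH-H)_i^+\\
&=\max\Big\{H_i,\ \big(1-\beta_n(1-p_{ii})\big)H_i+\beta_n\sum_{j\ne i}p_{ij}H_j+\beta_nB_i\Big\}.
\end{align*}
By \eqref{eq:step}, $\varphi$ is non-decreasing in all entries of $H$ and $B$.
Assume $H^\alpha_{n-1}\le\overline H^\beta_{n-1}$.
Since $\alpha_na\le\beta_na^+$ for every real $a$, equation \eqref{eq:HF} gives
$$
(H^\alpha_n)_i\le\varphi(H^\alpha_{n-1},B)\le\varphi(\overline H^\beta_{n-1},B')=(\overline H^\beta_n)_i .
$$
The other entries do not change, so the first point follows by induction.
The second point follows from the first and \eqref{eq:HF}.
So does the third, because $\sigma_v(F)=\sigma_v(B)-(v-P^tv)^tH$.

For the last point, consider either of the two iterations.
Both diffuse only positive fluids, so $H\ge0$.
A fluid $F_i\ge0$ stays non-negative: a diffusion of $i$ multiplies it by a non-negative factor, by \eqref{eq:step}, and the other diffusions can only increase it.
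So for each $i$, either $H_i=0$ and $F_i=(B+PH)_i$, or $H_i>0$ and $0\le F_i\le(B+PH)_i$.
Hence $F^-=(B+PH)^-$, which is non-increasing in $H$.
We conclude with the first and third points and $|F|_v=\sigma_v(F)+2\sigma_v(F^-)$.
\end{proof}

\begin{remark}
If $B\ge0$, the fluid stays non-negative and $\overline H^\beta=H^\beta$. With $\beta_n\le1$ we recover \cite[Theorem 5]{HB}.
Induction on monotone maps is a standard argument \cite{BT}.
The sign test along a fixed sequence appears in \cite[Theorem 16]{HMB}, where two iterations that both diffuse negative fluids are compared.
\end{remark}

\begin{remark}
The bound on $\beta_n$ is sharp.
Let $d=1-p_{ii}>0$ and $b>1/d$, and take $B=\one_{\{i\}}$, $i_1=i_2=i$, $\alpha=(0,b)$ and $\beta=(\frac1{2d},b)$.
Then $(\overline H^\beta_2)_i=\frac1{2d}+\frac b2<b=(H^\alpha_2)_i$.
\end{remark}

\subsection{Application to DI$+$}
From now on, $P$ is irreducible with spectral radius $1$, and all coefficients $\alpha_n$ are in $[0,1]$.
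Let $v$ and $w$ be the positive left and right eigenvectors of $P$, scaled so that $\pi_i=v_iw_i$ is a probability vector.
DI$+$ is the diffusion iteration with $B=PX_0-X_0$, where $X_0>0$ ($X_0=e$ in \cite{HB}).
Its estimate of $w$ is $X=X_0+H$, and $F=PX-X$ by \eqref{eq:HF}.
We now omit the time index: the subscript $0$ refers to the start, and other subscripts on vectors are entries.

For the analysis only, we set
$$
x_i=X_i/w_i,\qquad f_i=F_i/w_i,\qquad q_{ij}=p_{ij}w_j/w_i,\qquad L=I_d-Q .
$$
The matrix $Q=(q_{ij})$ is irreducible and row-stochastic, with stationary distribution $\pi$.
If $P^t$ is the transition matrix of a Markov chain, $Q$ is its time reversal.
We have $f=-Lx$ and $\sum_i\pi_if_i=0$, and $x-x_0$ is the history of the diffusion iteration for $(Q,f_0)$.

A diffusion replaces $x_i$ by $(1-\alpha)x_i+\alpha(Qx)_i$.
Therefore \emph{$\min x$ never decreases and $\max x$ never increases}.
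We call $R=\max x/\min x$ the distortion.
If $R\le1+\varepsilon$ and we scale $X$ and $w$ to have sum $1$, every entry of $X$ is within a factor $1+\varepsilon$ of that of $w$.

For $A\ne\emptyset$, let $\tau_A\ge0$ be the first time at which the chain $Q$ is in $A$, and let $t_A(i)=\mathbb E_i[\tau_A]$.
Thus $t_A=0$ on $A$ and $Lt_A=1$ outside $A$. We define
$$
h_i=\max_{A:\ \pi(A)\ge1/9}t_A(i),\qquad T=\max_ih_i,\qquad \Thit=\max_{i,j}t_{\{j\}}(i).
$$
Note that $T\ge1$, since some node has $\pi_i\le1/2$.
For reversible $Q$, $T$ is within universal constant factors of the mixing time of $(I_d+Q)/2$ \cite{PS,Oli}.
We only need the following standard facts, which we prove for completeness.

\begin{theorem}\label{th:facts}
The chain $Q$ has these properties:
\begin{enumerate}
\item If $A\ne\emptyset$, $a,b\in\R$, $u\le a$ on $A$ and $Lu\le b$ outside $A$, then $u\le a\one+b\,t_A$.
\item For every vector $u$, $\osc u\le2T\max_i|(Lu)_i|$.
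\item There are a set $A$ and a vector $g$ with $Lg=\pi(A)\one-\one_A$ and $\osc g\ge T/9$.
\item $\Thit\ge N-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $z$ and $Q'$ be the restrictions of $u-a\one-b\,t_A$ and of $Q$ to the complement of $A$.
Then $z\le Q'z$, so $z\le(Q')^kz$ for all $k$, and $(Q')^k\to0$ by irreducibility.

(2) Let $\mu$ be a $\pi$-median of $u$. Apply (1) to $u$ with $A=\{u\le\mu\}$ and to $-u$ with $A=\{u\ge\mu\}$.

(3) Take a set $A$ that attains $T$.
The range of $L$ consists of the vectors with zero $\pi$-mean, so $g$ exists.
By (1) applied to $-g$, we have $g\ge(\min g)\one+\pi(A)t_A$.

(4) Take $j$ with $\pi_j\le1/N$. The mean return time to $j$ is $1/\pi_j$, and it is at most $1+\Thit$.
\end{proof}

We define the \emph{alternating strategy} as follows. For $k=1,2,\dots$, stage $k$ uses the threshold $\eta=2^{-k}$ and has two phases:
\begin{itemize}
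\item first, as long as some node has $F_i<-\eta X_i$, diffuse any such node with $\alpha=1/2$;
\item then, as long as some node has $F_i>\eta X_i$, diffuse any such node with $\alpha=1/2$.
\end{itemize}
The strategy reads only $X$ and $F$, and the order within a phase is free.

\begin{theorem}\label{th:main}
Let $P$ be irreducible with spectral radius $1$, and let $X_0>0$.
For any order of the diffusions within the phases, every stage of the alternating strategy ends, with $|F|\le\eta X$, and $X$ converges to a positive multiple of $w$. Moreover:
\begin{enumerate}
\item A stage that starts with $R\le2$ diffuses node $i$ at most $14h_i$ times.
\item Let $0<\varepsilon<1$. After $\lceil\log_2(4T)\rceil+\lceil\log_2(1/\varepsilon)\rceil$ stages we have $R\le1+\varepsilon$, and the number of diffusions of node $i$ is at most
$$
80\,T\ln R_0+14\,h_i\lceil\log_2(1/\varepsilon)\rceil .
$$
\end{enumerate}
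\end{theorem}
\begin{proof}
\emph{Step 1: a first bound on each stage.}
A diffusion of $i$ multiplies $x_i$ by less than $1-\eta/2$ in the first phase, and by more than $1+\eta/2$ in the second.
Since $\eta\le1/2$, it moves $\ln x_i$ by at least $2\eta/5$, always in the same direction within a phase.
If the stage starts with distortion $R$, then $\ln x_i$ stays in an interval of length $\ln R$.
So the stage ends, and it diffuses each node at most $5\eta^{-1}\ln R$ times.

\emph{Step 2: the error at the end of a stage.}
The first phase ends with $F\ge-\eta X$.
The second phase preserves this inequality, since a diffusion of $i$ leaves $F_i\ge0$ and, for $j\ne i$, does not change $X_j$ or decrease $F_j$.
So the stage ends with $|f|\le\eta x$, and Theorem \ref{th:facts}(2) gives $1-1/R\le2T\eta$.
Let $k_0=\lceil\log_2(4T)\rceil$. At the end of a stage $k\ge k_0$ we get
\begin{equation}\label{eq:R}
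R\le2\qquad\text{and hence}\qquad R-1\le4T\eta\le2^{k_0-k}.
\end{equation}
The intervals $[\min x,\max x]$ are nested, so $x$ converges to a positive constant vector.

\emph{Step 3: the fluid left by a phase.}
Consider a stage that starts with $R\le2$. Let $m$ be the value of $\min x$ at its start, and let $c=\eta m$.
During the stage, $m\le x_i\le2m$ for all $i$.
At its start $|f|\le4c$: for $k\ge2$ this follows from Step 2 for the previous stage, and for $k=1$ from $|f|\le\osc x\le m=2c$.

Take one of the two phases, and let $s\in\{-1,1\}$ be the sign that it diffuses.
Let $(y,f)$ and $(y',f')$ be the values of $(x,f)$ at its start and at its end.
Let $D$ be the set of nodes that it diffuses, and $A$ the complement of $D$.

A node is diffused only when $s$ times its fluid exceeds $c$.
So each diffusion moves $x_i$ by at least $c/2$ in the direction $s$.
It also leaves at least half of the fluid at $i$, and it changes the other fluids only in the direction $s$. Therefore
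\begin{equation}\label{eq:left}
sf'\ge c/2\ \text{ on }D,\qquad sf'\ge sf\ \text{ on }A .
\end{equation}
The stopping rule gives $sf'\le\eta y'\le2c$.
Thus $|f|\le4c$ implies $|f'|\le4c$, and for both phases
\begin{equation}\label{eq:4c}
|f|\le4c,\qquad|f'|\le4c .
\end{equation}

\emph{Step 4: a large set does not move.}
By \eqref{eq:left} and \eqref{eq:4c},
$$
0=\sum_i\pi_i\,sf'_i\ge\frac c2\big(1-\pi(A)\big)-4c\,\pi(A),
$$
so $\pi(A)\ge1/9$.
The vector $u=s(y'-y)$ vanishes on $A$, and on $D$ we have $Lu=sf-sf'\le7c/2$.
Theorem \ref{th:facts}(1) gives $u_i\le\frac72c\,t_A(i)\le\frac72c\,h_i$.
Each diffusion of $i$ contributes at least $c/2$ to $u_i$, so the phase diffuses $i$ at most $7h_i$ times.
This proves the first point.

By Step 1, the stages $1,\dots,k_0$ diffuse each node at most $10\cdot2^{k_0}\ln R_0\le80\,T\ln R_0$ times in total.
By \eqref{eq:R}, the first point applies to all later stages, and $\lceil\log_2(1/\varepsilon)\rceil$ of them give $R\le1+\varepsilon$.
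\end{proof}

\begin{remark}
Halving a threshold and counting moves by their minimum size is the idea of $\varepsilon$-scaling for network flows \cite{BE}.
Threshold diffusions that leave part of the fluid in place are used for PageRank in \cite{ACL}, and decreasing thresholds on $F_i/H_i$ were tested in \cite{cost}.
What we add is the separation of the signs and the balance argument of Step 4.
With $\alpha=1$, Steps 1 and 2 still hold and give the second point with $40T$ in place of $14h_i$.
\end{remark}

\begin{remark}
Let $d_i$ be the number of non-zero entries in column $i$ of $P$.
A diffusion of $i$ takes $O(d_i)$ operations, including the update of the list of eligible nodes, and each phase needs one scan of the nodes.
So after stage $k_0$, each halving of the error bound \eqref{eq:R} takes $O(N+\sum_id_ih_i)$ operations.
The strategy certifies the residual at each stage. To certify $R\le1+\varepsilon$ through \eqref{eq:R}, one needs an upper bound on $T$.
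\end{remark}

\begin{remark}
The power iteration $X\leftarrow PX$ reads $x\leftarrow Qx$. It cannot halve every error in fewer than $T/18$ steps, even with damping or averaging.
Indeed, let $M$ be a convex combination of $I_d,Q,\dots,Q^r$ with $\osc(Mu)\le\frac12\osc u$ for all $u$, and take $g$ from Theorem \ref{th:facts}(3).
Since $g-Q^kg=\sum_{l<k}Q^lLg$ has oscillation at most $k$, we get $\osc g\le r+\frac12\osc g$, and so $T\le18r$.
\end{remark}

\subsection{Comparison with other sequences}
Theorem \ref{th:comp} compares iterations along the same sequence.
When $Q$ is reversible ($\pi_iq_{ij}=\pi_jq_{ji}$), we can compare a stage with every other sequence, including those chosen with knowledge of $w$.
We define the \emph{weighted cost} of a finite sequence as $\sum_n\pi_{i_n}$.
If $Q$ is the simple random walk on an undirected graph, this is proportional to the number of links used.

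\begin{theorem}\label{th:compet}
Assume that $Q$ is reversible.
Let $W$ be the weighted cost of a stage of the alternating strategy that has threshold $\eta$ and starts from a vector $X$ with $R\le2$.
Let $W^*$ be the weighted cost of any diffusion sequence, with any coefficients in $[0,1]$, that goes from $X$ to a vector $X^*$ with $|PX^*-X^*|\le\frac\eta8X^*$.
Then $W\le10^4\,W^*$.
\end{theorem}
\begin{proof}
Write $\langle a,b\rangle=\sum_i\pi_ia_ib_i$ and $\|a\|=\sum_i\pi_i|a_i|$.
For this scalar product, $L$ is self-adjoint and positive semidefinite.
Take $m$ and $c$ as in Step 3 above.
Since $x^*\le2m$, we have $|f^*|\le c/4$.
Let $\xi$ be the value of $x$ at the start of the stage, and let $d=x^*-\xi$.

We first bound $W^*$ from below, using the Dirichlet energy $\mathcal E(x)=\langle x,Lx\rangle$ as in \cite{AGL}.
A diffusion moves $x_i$ by $\delta=\alpha f_i$, and $\delta f_i\ge\delta^2$. It changes $\mathcal E$ by
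$$
-2\pi_i\delta f_i+\pi_i(1-q_{ii})\delta^2\le-\pi_i\delta^2 .
$$
Summing over the competing sequence and using \eqref{eq:4c},
$$
\sum_n\pi_{i_n}\delta_n^2\le\mathcal E(\xi)-\mathcal E(x^*)=-\langle d,L\xi+Lx^*\rangle\le\tfrac{17}4c\,\|d\| .
$$
By Cauchy--Schwarz, $\|d\|^2\le\big(\sum_n\pi_{i_n}|\delta_n|\big)^2\le W^*\sum_n\pi_{i_n}\delta_n^2$. Hence $\|d\|\le\frac{17}4c\,W^*$.

Now take a phase of the stage, from $(y,f)$ to $(y',f')$, and let $u=y'-y$.
By \eqref{eq:left}, $\langle u,f'-f^*\rangle\ge\frac c4\|u\|$.
We also have $f'-f^*=L(x^*-y)-Lu$ and $|Lu|=|f-f'|\le8c$. Therefore
$$
\tfrac c4\|u\|\le\langle Lu,x^*-y\rangle-\langle u,Lu\rangle\le8c\,\|x^*-y\| .
$$
For the first phase this gives $\|u\|\le32\|d\|$.
For the second, $\|x^*-y\|\le33\|d\|$, so $\|u\|\le1056\|d\|$.
Each diffusion of $i$ contributes at least $\pi_ic/2$ to the norm $\|u\|$ of its phase.
Thus $W\le\frac2c\cdot1088\,\|d\|\le9248\,W^*$.
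\end{proof}

We now drop reversibility and return to the setting of Theorem \ref{th:comp}, where $I$ is imposed and we only choose the coefficients.
A \emph{round} is a block of consecutive terms of $I$ that contains every node.
The next theorem shows that, in the worst case over $X_0$ and $I$, halving $\osc x$ takes $\Theta(T)$ rounds with the best coefficients and $\Theta(\Thit)$ rounds with the strategy of \cite{HB}.
Recall that $\Thit\ge N-1$ for every $P$, whereas $T$ can be bounded ($T\le9$ if $P$ has rank one).

\begin{theorem}\label{th:rounds}
Let $P$ be irreducible with spectral radius $1$.
\begin{enumerate}
\item Fix any $X_0>0$, any sequence of rounds and an integer $r\ge8T$. Draw $k$ uniformly in $\{1,2,3,4\}$.
With $\alpha=1$, diffuse only negative fluids for $kr$ rounds, then only positive fluids for $r$ rounds.
Then $\mathbb E[\osc x]\le\frac12\osc x_0$.
\item For any integer $0\le r<T/36$, there are $X_0>0$ and a sequence of $r$ rounds after which $\osc x>\frac12\osc x_0$, for all choices of coefficients in $[0,1]$.
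\item Diffusing only negative fluids, with $\alpha=1$, halves $\osc x$ in any $\lceil2\Thit\rceil$ rounds.
For any integer $0\le r<\Thit/4$, there are $X_0>0$ and a sequence of $r$ rounds after which $\osc x>\frac12\osc x_0$, for all iterations that diffuse only negative fluids.
Both statements also hold for positive fluids.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.}
Start from a vector $y$ and diffuse only negative fluids with $\alpha=1$. Let $y^{(l)}$ be the vector after $l$ rounds.
A step replaces $x_i$ by $\min(x_i,(Qx)_i)$.
Entries only decrease and every node occurs in each round, so $y^{(l+1)}\le\min(y^{(l)},Qy^{(l)})$.
If $y\le\mu$ on a non-empty set $A$, induction on $l$ gives
\begin{equation}\label{eq:tail}
y^{(l)}_i\le\mu+\mathbb P_i(\tau_A>l)\,\osc y .
\end{equation}
Here we use the first term of the minimum on $A$, and the second outside $A$.
Also $\mathbb P_i(\tau_A>l)\le t_A(i)/l$ for $l\ge1$.
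Taking $\mu=\min y$ and for $A$ a node where it is attained gives the first statement of point 3.
The symmetric bounds hold for positive fluids.

For point 1, let $y=x_0$ and $\Delta=\osc x_0$, and let $\mu_j$ be a $\pi$-median of $y^{(jr)}$ for $0\le j\le4$.
These numbers do not depend on $k$.
By \eqref{eq:tail} applied from $y^{(kr-r)}$, the negative rounds end with $\max x\le\mu_{k-1}+\Delta/8$.
The positive rounds do not increase $\max x$, and they end with $\min x\ge\mu_k-\Delta/8$. Hence
$$
\mathbb E[\osc x]\le\frac14\sum_{k=1}^4(\mu_{k-1}-\mu_k)+\frac\Delta4=\frac{\mu_0-\mu_4}4+\frac\Delta4\le\frac\Delta2 .
$$

\emph{Lower bounds.}
Take as rounds $r$ independent uniform permutations of the nodes.
Let $z$ be the history of the iteration for $(Q,\one)$ along this sequence, with all coefficients equal to $1$.
We claim that at the end $\mathbb E[z_i]\le2r$ for all $i$.

A step sets $z_i\leftarrow1+(Qz)_i$.
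So a round maps $z$ to $Gz+\ell$, where $G$ is row-stochastic, $(G,\ell)$ is independent of the earlier rounds, and
$$
\ell_i=1+\sum_{j\text{ before }i}q_{ij}\ell_j .
$$
Expanding, $\ell_i$ is the sum of the weights $q_{j_0j_1}\cdots q_{j_{l-1}j_l}$ over all $l\ge0$ and all paths $i=j_0,j_1,\dots,j_l$ along which the position in the permutation strictly decreases.
A given path has this property with probability at most $1/(l+1)!$, and the weights of all paths of length $l$ from $i$ sum to $1$.
Thus $\mathbb E[\ell_i]\le\sum_{l\ge0}1/(l+1)!<2$, and the claim follows by induction on the rounds.

Suppose that $-a\one\le f_0\le b\one$ with $a,b\ge0$.
Theorem \ref{th:comp}(1) for the matrix $Q$, with $\beta_n=1$, $B'=b\one$ and $B''=-a\one$, shows that for all coefficients in $[0,1]$
\begin{equation}\label{eq:speed}
-az\le x-x_0\le bz .
\end{equation}

For point 2, take $A$ and $g$ from Theorem \ref{th:facts}(3), and let $x_0>0$ be $g$ plus a constant.
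Then \eqref{eq:speed} holds with $a=\pi(A)$ and $b=1-\pi(A)$.
Let $g$ be maximal at $i$ and minimal at $j$.
Some choice of the permutations has $az_i+bz_j\le2r<T/18\le\frac12\osc g$.
For this choice, $x_i-x_j\ge\osc g-az_i-bz_j>\frac12\osc g$.

For point 3, take $i,j$ with $t_{\{j\}}(i)=\Thit$, and let $x_0=\one+t_{\{j\}}$.
Then $\osc x_0=\Thit$ and $f_0\ge-\one$.
Choose permutations with $z_i\le2r$.
By \eqref{eq:speed}, $x_i\ge1+\Thit-2r$.
On the other hand $x_j\le1$, because only negative fluids are diffused. So $\osc x>\Thit/2$.
For positive fluids, use $x_0=(1+\Thit)\one-t_{\{j\}}$.
\end{proof}

\begin{remark}
The lower bounds choose $X_0$. Any $X_0>0$ becomes $e$ after a diagonal similarity of $P$, which leaves $Q$ unchanged.
Probabilistic interpretations of Gauss--Seidel sweeps, such as the path expansion above, can be found in \cite{GV}.
\end{remark}

Finally, a good choice of the order does not in general remove the slowness of one-signed diffusion.
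We count one power iteration as $N$ diffusions, since it uses each column of $P$ once.

\begin{theorem}\label{th:example}
For every $N\ge32$ there is a column-stochastic matrix $P$ with positive entries and the following property.
For $X_0=e$ and $0<\varepsilon\le1/N$, the number of diffusions needed to reach $R\le1+\varepsilon$ is:
\begin{itemize}
\item $O(N\log(1/\varepsilon))$ for the alternating strategy;
\item $\Omega(N^2\log(1/\varepsilon))$ for the power iteration;
\item $\Omega(N^2\log(1/\varepsilon))$ for every iteration, in any order and with coefficients in $[0,1]$, that diffuses only negative fluids or only positive fluids.
\end{itemize}
The implied constants are absolute.
\end{theorem}
\begin{proof}
Let $\omega=(8,4,6,\dots,6,5,5)$ and $\pi=\omega/(6N-2)$.
Split the nodes into the blocks $C=\{1,\dots,N-2\}$ and $S=\{N-1,N\}$.
With probability $1/N$, the chain $Q$ draws its next node from $\pi$. Otherwise it draws it from $\pi$ conditioned on the current block.
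This chain is reversible, so it is the one associated to $P=Q^t$, with $v=\one$ and $w=\pi$.
After multiplying $x$ by a constant, $(x_0)_i=1/\omega_i$.
Thus $R_0=2$, and $R-1\ge4\osc x$ at all times because $\min x\le1/4$.

\emph{Alternating strategy.}
Let $\pi(A)\ge1/9$. Since $\pi(S)\le1/18$, a step from $C$ lands in $A\cap C$ with probability at least $1/18$.
It lands in $S$ with probability $\pi(S)/N$, and a stay in $S$ has mean length $N/\pi(C)$.
So $a=\max_{i\in C}t_A(i)$ satisfies
$$
a\le1+\tfrac{17}{18}a+\pi(S)/\pi(C)\le\tfrac{18}{17}+\tfrac{17}{18}a,
$$
which gives $a\le20$.
Hence $h_i\le20$ on $C$, and $h_i\le20+N/\pi(C)\le2N$ on $S$.
Therefore $\sum_ih_i\le24N$ and $T\le2N$.
By Theorem \ref{th:main}, every stage makes at most $336N$ diffusions, and $O(\log(N/\varepsilon))=O(\log(1/\varepsilon))$ stages suffice.

\emph{Power iteration.}
The $\pi$-averages of $x_0$ on $S$ and on $C$ are $1/5$ and $1/6$.
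Each iteration multiplies their difference by $1-1/N$.
After $r$ iterations, $R-1\ge\frac2{15}(1-1/N)^r$, so $r=\Omega(N\log(1/\varepsilon))$ is necessary.

\emph{One sign.}
With negative fluids, $x_1=\min x$ never changes.
Let $y=x-x_1\one$ and $\gamma=\min_{i\ne1}y_i$. Initially $\gamma=1/24$.
Consider at most $\lfloor N/2\rfloor-4$ consecutive diffusions. Let $\gamma$ denote the value at their start, and let $\gamma'=\gamma N/(N+3)$.

The set $U$ of nodes of $\{3,\dots,N-2\}$ that they do not touch has at least $N/2$ elements.
Every row of $Q$ is proportional to $\omega$ on $C$, so $\sum_{j\in U}q_{ij}\ge\frac N3q_{i1}$ for all $i$.
As long as $y_j\ge\gamma'$ for all $j\ne1$, we have
$$
(Qy)_i\ge\gamma'-q_{i1}\gamma'+\tfrac N3q_{i1}(\gamma-\gamma')=\gamma' .
$$
By induction, $y_j\ge\gamma'$ for all $j\ne1$ throughout these diffusions.
So during the first $r$ such groups, $R-1\ge\frac16(1+3/N)^{-r}$.
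Thus $\Omega(N\log(1/\varepsilon))$ groups of $\lfloor N/2\rfloor-4$ diffusions are necessary.
For positive fluids, the same argument applies with node $2$ in place of node $1$, $y=x_2\one-x$ and initially $\gamma=1/20$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For fluids of arbitrary sign, the two one-signed iterations are the extreme diffusion iterations along a given sequence.
For an irreducible matrix with spectral radius $1$, one sign alone needs $\Theta(\Thit)$ rounds in the worst case to halve the error of DI$+$.
Using the two signs in turn, with a decreasing threshold, needs only $O(h_i)$ diffusions of node $i$ per digit, after an initial $O(T\log R_0)$.
We do not know whether another strategy can also make this initial cost local.

\end{document}
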